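\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}

\title{Two-step Fixed-point Proximity Algorithms\\ with Arbitrarily Varying Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-step fixed-point proximity scheme of Li, Xu and Zhang solves multi-block separable convex problems when three fixed matrices satisfy Condition-M. These matrices encode the order of the blocks, but the metric they induce does not depend on that order. We ask what happens when the matrices change arbitrarily at every iteration, while the metric and the bound $\eta<\frac12$ in Condition-M are kept. We first characterize the iterates as proximal point sequences whose errors are at most $\eta$ times their second differences. We then prove that in finite dimensions such errors are automatically summable, so that the scheme converges and retains its $O(\frac1k)$ rates. This fails in Hilbert space for every $\eta>0$, and the constants grow at least exponentially with the dimension. We further determine the exact dimension-free rate: the worst squared residual has order $k^{\gamma-1}$, where $\gamma=(1-\sqrt{1-4\eta^2})/(1+\sqrt{1-4\eta^2})$. As applications, we obtain convergence under arbitrary changes of the block order, and inexact proximal methods with a constant relative tolerance and no correction step.
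\end{abstract}

\section{Introduction}
This paper concerns the multi-block problem
\begin{equation}\label{model}
\min\Big\{\sum_{i=1}^s f_i(x_i):\ \sum_{i=1}^sA_ix_i=b,\ x_i\in\R^{n_i}\Big\},
\end{equation}
in which the functions $f_i$ are proper, lower semicontinuous and convex, $A_i\in\R^{m\times n_i}$ and $b\in\R^m$. Models of this form are common in imaging and in statistical learning.

For $s\ge3$, the direct extension of the alternating direction method of multipliers (ADMM) can diverge on \eqref{model} \cite{CHYY}. One remedy is to correct the result of each sweep \cite{HTY}. Li, Xu and Zhang \cite{LXZ}, building on \cite{LSXZ}, found another: they add proximal terms and replace each block that has not yet been updated by the prediction $2x_i^k-x_i^{k-1}$. Their algorithms are instances of a two-step scheme for the primal-dual vector $v$, given by matrices $M_0,M_1,M_2$. The scheme converges, with $O(\frac1k)$ ergodic rates, under their \emph{Condition-M}: $M_0=M_1+M_2$, the matrix $H:=M_0+M_2$ is symmetric positive definite, and $\|H^{-1/2}M_2H^{-1/2}\|_2<\frac12$.

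In these algorithms $M_2$ is a triangular part of a Gram matrix and depends on the order of the blocks, whereas $H$ is the same for all orders. It is therefore natural to ask whether the matrices have to be fixed at all. \emph{Does the scheme converge, and how fast, if each iteration uses its own matrices satisfying Condition-M with a common $H$?} This situation arises when the blocks are reshuffled, or when each block uses whichever new values happen to be available. The proofs in \cite{LSXZ,LXZ} do not apply, because they telescope a term containing $M_2$.

The closest earlier result is due to Morin, Banert and Giselsson \cite{MBG}, whose method extends the forward-reflected-backward method \cite{MT}. They allow varying kernels, but carry a correction from the previous kernel into the next step. With $r^k:=v^k-v^{k-1}$, their iteration contains $M_2^kr^k-M_2^{k-1}r^{k-1}$ where ours contains $M_2^k(r^k-r^{k-1})$. The correction restores the telescoping and gives dimension-free estimates. We shall see that the uncorrected scheme behaves differently.

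Our question is also one about the inexact proximal point algorithm. Rockafellar's criteria \cite{Roc} require summable tolerances. If the error is only bounded by a fixed multiple of $\|r^k\|$, the algorithm can diverge, and a projection or extragradient step is added \cite{GIS,SS}; see \cite{LRS} for a recent account of the two approaches. Liu, Xu and Yin \cite{LXY} use a fixed relative tolerance without such a step in a primal-dual method, under strong convexity and further assumptions. We show that no correction is needed in finite dimensions when the error is measured against the \emph{second} difference.

Our contributions are as follows. First, we prove that the varying scheme converges on every problem \eqref{model} having a primal-dual solution, throughout the range $\eta<\frac12$ of Condition-M (Theorem \ref{thm:conv}). The proof shows that residuals belonging to well separated scales are nearly orthogonal, so that the dimension limits the number of scales that matter. The conclusion is reminiscent of the finite length of steepest descent curves of convex functions in $\R^N$ \cite{DDDL,MP}, but it concerns second differences and general monotone operators. Second, we prove a dimension-free bound of order $k^{\gamma-1}$ for the squared residual and the partial primal-dual gap (Theorems \ref{thm:rate} and \ref{thm:gap}), where
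\begin{equation}\label{gamma}
\gamma:=\frac{1-\sqrt{1-4\eta^2}}{1+\sqrt{1-4\eta^2}}\in(0,1),
\qquad\text{so that}\qquad \eta^2=\frac{\gamma}{(1+\gamma)^2}.
\end{equation}
Third, we show that the residual bound has the exact order for every $\eta$, and that the iterates can be unbounded in Hilbert space (Theorem \ref{thm:sharp}). Fourth, we apply the theory to changing block orders and to inexact evaluations of firmly nonexpansive operators.

The paper has six sections. Section \ref{sec:char} characterizes the iterates of the varying scheme. Convergence is proved in Section \ref{sec:conv}, and the rates are studied in Section \ref{sec:rate}. Section \ref{sec:alg} treats specific algorithms, and Section \ref{sec:end} concludes.

\section{A Characterization of the Iterates of the Varying Scheme}\label{sec:char}
In this section we formulate the varying scheme and describe its iterates without reference to the matrices.

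Let $A:=[A_1\ \cdots\ A_s]$, $N:=m+\sum_in_i$ and $v:=(x,y)\in\R^N$. Following \cite{LXZ}, we set
\[
\Phi(v):=\sum_{i=1}^sf_i(x_i)+b^\top y,\qquad
S_A:=\begin{bmatrix}0&-A^\top\\ A&0\end{bmatrix}.
\]
The operator $\F:=\partial\Phi-S_A$ is maximal monotone, and its zeros are the primal-dual solutions of \eqref{model}. We assume throughout that it has a zero. For standard facts on monotone operators we refer to \cite{BC}. Given $v^0,v^1$, we consider the scheme
\begin{equation}\label{scheme}
M_1^kv^{k-1}+M_2^kv^{k-2}-M_0^kv^k\in\F(v^k),\qquad k\ge2.
\end{equation}
When the matrices do not depend on $k$, this is the scheme of \cite{LXZ} written as an inclusion.

\begin{definition}[Uniform Condition-M]
Let $H$ be symmetric positive definite and $0<\eta<\frac12$. The matrices in \eqref{scheme} satisfy uniform Condition-M with $(H,\eta)$ if, for every $k\ge 2$,
\[
M_0^k=M_1^k+M_2^k,\qquad M_0^k+M_2^k=H,\qquad \|H^{-1/2}M_2^kH^{-1/2}\|_2\le\eta .
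\]
\end{definition}

Under this condition $v^\top M_0^kv\ge(1-\eta)v^\top Hv$, so \eqref{scheme} determines $v^k$ uniquely. No further relation between successive matrices is assumed. Our results hold for each trajectory, so the matrices may be random or may depend on the iterates.

We next introduce the abstract setting. Let $\B$ be a maximal monotone operator on a real Hilbert space $\mathcal H$, and fix a zero $v^*$ of $\B$. For a sequence $\{v^k\}$ with selections $g^k\in\B(v^k)$, $k\ge2$, we write
\[
e^k:=v^k-v^*,\qquad r^k:=v^k-v^{k-1},\qquad d^k:=r^k-r^{k-1},\qquad \eps^k:=r^k+g^k .
\]
Thus $v^k=(I+\B)^{-1}(v^{k-1}+\eps^k)$. We call $g^k$ the residual and $\eps^k$ the error, and we put $D:=\|e^0\|+\|e^1\|$.

\begin{definition}[$\eta$-sequence]
Let $0<\eta<\frac12$. We call $\{v^k:k\ge0\}$ an $\eta$-sequence of $\B$ if the selections can be made so that
\begin{equation}\label{crit}
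\|\eps^k\|\le\eta\|d^k\|=\eta\|v^k-2v^{k-1}+v^{k-2}\|,\qquad k\ge2.
\end{equation}
\end{definition}

Whenever we discuss \eqref{scheme}, $\mathcal H$ is $\R^N$ with the inner product $\ip uv:=u^\top Hv$, and $\B:=H^{-1}\F$. This operator is maximal monotone on $\mathcal H$.

\begin{proposition}\label{prop:char}
A sequence is generated by \eqref{scheme} for some matrices satisfying uniform Condition-M with $(H,\eta)$ if and only if it is an $\eta$-sequence of $H^{-1}\F$.
\end{proposition}
\begin{proof}
Since $M_0^k=H-M_2^k$ and $M_1^k=H-2M_2^k$, the scheme reads $H^{-1}M_2^kd^k-r^k\in\B(v^k)$. This gives \eqref{crit} with $\eps^k=H^{-1}M_2^kd^k$. Conversely, given \eqref{crit}, take $M_2^k:=H\eps^k(Hd^k)^\top/\|d^k\|^2$, or $M_2^k:=0$ if $d^k=0$. Then $H^{-1}M_2^kd^k=\eps^k$ and $\|H^{-1/2}M_2^kH^{-1/2}\|_2\le\eta$.
\end{proof}

\section{Convergence Analysis of the Varying Scheme}\label{sec:conv}
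In this section we prove that $\eta$-sequences converge in finite dimensions. We first obtain square summability of the errors in any Hilbert space, and then use the dimension to improve it to summability.

We begin with the usual estimate for inexact proximal steps. Let
\[
L_K:=\|e^1\|+\sum_{k=2}^K\|\eps^k\| .
\]

\begin{lemma}\label{lem:fejer}
For any sequence with $g^k\in\B(v^k)$, $k\ge 2$, we have $\|e^k\|\le\|e^{k-1}\|+\|\eps^k\|$ and
\begin{equation}\label{fejer}
\|e^K\|^2+\sum_{k=2}^K\big(2\ip{g^k}{e^k}+\|g^k\|^2\big)\le L_K^2,
\qquad \Big\|\sum_{k=2}^Kg^k\Big\|\le2L_K .
\end{equation}
\end{lemma}
\begin{proof}
Monotonicity gives $\ip{g^k}{e^k}\ge0$. Squaring the identity $e^k+g^k=e^{k-1}+\eps^k$ yields the first claim and, by induction on $K$, the first inequality in \eqref{fejer}. Summing the same identity yields the second.
\end{proof}

The only property of the errors needed for convergence is the following one.

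\begin{definition}[Dissipative sequence]
A sequence with selections $g^k\in\B(v^k)$ is dissipative with constant $c_0\ge1$ if there are numbers $W_k$ such that, with $\Delta_k:=W_k-W_{k+1}$,
\begin{equation}\label{diss}
0\le W_k-\|g^k\|^2\le c_0\Delta_k,\qquad
\|\eps^{k+1}\|^2+\|g^{k+1}-g^k\|^2\le c_0\Delta_k,\qquad k\ge2 .
\end{equation}
\end{definition}

We verify it by applying monotonicity to consecutive iterates, as is customary in last-iterate analyses \cite{BL,GTG}. Define
\[
Y_k:=\|r^k\|^2-2\ip{\eps^k}{r^k}=\|g^k\|^2-\|\eps^k\|^2 .
\]

\begin{lemma}\label{lem:energy}
For an $\eta$-sequence, let $W_k:=Y_k+\frac12\|d^k\|^2$. Then for $k\ge2$,
\begin{gather}
Y_{k+1}\le Y_k-\|d^{k+1}\|^2-2\ip{\eps^k}{d^{k+1}},\label{Y}\\
W_k-W_{k+1}\ge(\tfrac12-\eta)\big(\|d^k\|^2+\|d^{k+1}\|^2\big),\label{Wdec}\\
\|g^k\|^2+\tfrac14\|d^k\|^2\le W_k\le\|g^k\|^2+\tfrac12\|d^k\|^2,\qquad \|r^k\|^2\le2W_k.\label{Wsize}
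\end{gather}
The sequence is dissipative with $c_0=6/(1-2\eta)$, and $L_2^2+W_2\le50D^2$.
\end{lemma}
\begin{proof}
Since $g^{k+1}-g^k=\eps^{k+1}-\eps^k-d^{k+1}$, we have
\[
0\le2\ip{g^{k+1}-g^k}{r^{k+1}}
=2\ip{\eps^{k+1}}{r^{k+1}}-2\ip{\eps^k}{r^k+d^{k+1}}-\|r^{k+1}\|^2+\|r^k\|^2-\|d^{k+1}\|^2 .
\]
This is \eqref{Y}. Combining it with $2|\ip{\eps^k}{d^{k+1}}|\le\eta(\|d^k\|^2+\|d^{k+1}\|^2)$ gives \eqref{Wdec}. The bound $\|\eps^k\|\le\frac12\|d^k\|$ gives \eqref{Wsize} and also
\[
\|\eps^{k+1}\|^2+\|g^{k+1}-g^k\|^2\le3\big(\|d^k\|^2+\|d^{k+1}\|^2\big).
\]
Hence \eqref{diss} holds. Finally, Lemma \ref{lem:fejer} gives $\|e^2\|\le D+\frac12(\|e^2\|+2D)$. Therefore $\|e^2\|\le4D$, $\|d^2\|\le6D$ and $\|g^2\|\le L_2\le4D$, which implies the last claim.
\end{proof}

The next proposition is the main step of the paper.

\begin{proposition}\label{prop:sum}
Let $\dim\mathcal H=N<\infty$. Every dissipative sequence with constant $c_0$ satisfies
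\begin{equation}\label{summable}
\sum_{k\ge2}\sqrt{\Delta_k}\le(2N)^{CN}\,(L_2^2+W_2)^{1/2},
\end{equation}
where $C$ depends only on $c_0$. Moreover, $v^k$ converges to a zero of $\B$, $\sum_kW_k<\infty$, and $W_k=o(\frac1k)$.
\end{proposition}
\begin{proof}
In this proof $C$ denotes constants depending only on $c_0$. The sequence $W_k$ is nonnegative and nonincreasing, so \eqref{summable} is trivial if $W_2=0$. Otherwise we scale all vectors by a common factor so that $L_2^2+W_2=1$. By \eqref{fejer} and \eqref{diss},
\begin{equation}\label{sumW}
\sum_{k=2}^KW_k\le L_K^2+c_0W_2 .
\end{equation}
The errors are square summable, so $L_K^2=o(K)$. It follows that $W_k\to0$.

\emph{Step 1: decomposition into scales.}
Let $\rho:=(1-\frac1{16c_0})^{1/2}$. The sets
\[
I_j:=\{k\ge2:\ \rho^{2j+2}<W_k\le\rho^{2j}\},\qquad j\ge0,
\]
are consecutive finite intervals, possibly empty, which cover all $k$ with $W_k>0$. Put
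\[
a_j:=\rho^j|I_j|^{1/2},\qquad \Lambda_j:=1+\sum_{i\le j}a_i,\qquad \Lambda_{-1}:=1,\qquad \lambda_j:=a_j/\Lambda_j\in[0,1).
\]
Telescoping, the Cauchy--Schwarz inequality and \eqref{diss} give
\begin{equation}\label{window}
\sum_{k\in I_j}\Delta_k\le\rho^{2j},\qquad
\sum_{k\in I_j}\sqrt{\Delta_k}\le a_j,\qquad
\|e^k\|\le L_k\le C\Lambda_j\quad(k\in I_j).
\end{equation}
Suppose that $I_j=\{p,\dots,p'\}$ is nonempty. Then $L_p\le C\Lambda_{j-1}$, and by the choice of $\rho$,
\[
L_{p'}-L_p\le\big(c_0|I_j|(W_p-W_{p'})\big)^{1/2}\le a_j/4 .
\]
On the other hand, \eqref{sumW} gives $a_j/2\le\rho a_j\le L_{p'}+\sqrt{c_0}$. Hence $a_j\le C\Lambda_{j-1}$. Thus $\Lambda_j/\Lambda_{j-1}$ is bounded by a constant, and
\begin{equation}\label{growth}
\frac{\Lambda_j}{\Lambda_{j-1}}=1+\lambda_j\frac{\Lambda_j}{\Lambda_{j-1}}\le1+C\lambda_j .
\end{equation}
It remains to bound $\sum_j\lambda_j$.

\emph{Step 2: separated scales are nearly orthogonal.}
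For $k\in I_j$, let $\hat g^k:=\rho^{-j}g^k$, so that $\|\hat g^k\|\le1$. Fix $\lambda\in(0,1)$ and an integer $\ell\ge1$ for which
\[
\tau:=(\lambda^{-3}\rho^\ell)^{1/2}\le\tfrac12 .
\]
Call $j$ \emph{active} if $j\ge\ell$ and $\lambda_j\ge\lambda$. An active index satisfies
\begin{equation}\label{long}
|I_j|^{1/2}\ge\lambda\rho^{-j}\Lambda_j\ge\tau^{-2}.
\end{equation}
We claim that for active indices $j$ and $j'\ge j+\ell$,
\begin{equation}\label{orth}
\frac1{|I_j||I_{j'}|}\sum_{k\in I_j}\sum_{l\in I_{j'}}|\ip{\hat g^k}{\hat g^l}|\le C\tau .
\end{equation}

Introduce the seminorm $[w]:=|I_j|^{-1}\sum_{k\in I_j}|\ip{\hat g^k}{w}|$, and note that $[w]\le\|w\|$. For $k\in I_j$ and $l\in I_{j'}$, monotonicity and \eqref{window} give
\[
\ip{g^k}{e^l}\le\ip{g^k}{e^k}+\ip{g^l}{e^l-e^k}\le\ip{g^k}{e^k}+C\rho^{j'}\Lambda_{j'} .
\]
The right side is nonnegative, so it bounds the positive part of $\ip{g^k}{e^l}$. By \eqref{fejer} and \eqref{window},
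\[
\sum_{k\in I_j}\ip{g^k}{e^k}\le C\Lambda_j^2,\qquad \Big\|\sum_{k\in I_j}g^k\Big\|\le C\Lambda_j .
\]
Using $|t|=2\max\{t,0\}-t$, then \eqref{long}, and then $\Lambda_{j'}\le a_{j'}/\lambda$, we obtain
\begin{equation}\label{position}
[e^l]\le C\Lambda_{j'}\Big(\frac{\rho^{-j}\Lambda_j}{|I_j|}+\rho^{j'-j}\Big)
\le C\Lambda_{j'}\lambda^{-2}\rho^\ell\le C\tau^2a_{j'},\qquad l\in I_{j'}.
\end{equation}

We now pass from the positions $e^l$ to the residuals $g^l$. Let $h:=\lfloor\tau|I_{j'}|^{1/2}\rfloor$. By \eqref{long}, $2\le h\le|I_{j'}|$, so $I_{j'}$ can be partitioned into intervals having between $h$ and $2h$ elements. If $J=\{p,\dots,p'\}$ is one of them, then $e^p-e^{p'}=\sum_{i=p+1}^{p'}(g^i-\eps^i)$. Hence \eqref{diss} implies
\[
\Big\|g^l-\frac{e^p-e^{p'}}{p'-p}\Big\|\le C\sum_{t\in J}\sqrt{\Delta_t},\qquad l\in J.
\]
Together with \eqref{position}, this gives $[g^l]\le C\tau^2a_{j'}/h+C\sum_{t\in J}\sqrt{\Delta_t}$. Averaging over $l\in I_{j'}$ and using \eqref{window}, we find
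\[
\frac1{|I_{j'}|}\sum_{l\in I_{j'}}[\hat g^l]
\le C\rho^{-j'}a_{j'}\Big(\frac{\tau^2}h+\frac h{|I_{j'}|}\Big)
=C\Big(\frac{\tau^2|I_{j'}|^{1/2}}h+\frac h{|I_{j'}|^{1/2}}\Big)\le C\tau .
\]
This proves \eqref{orth}.

\emph{Step 3: counting the active scales.}
We use the trace argument behind the Welch bound \cite{Wel}. For active $j$, define in orthonormal coordinates
\[
\Sigma_j:=\frac1{|I_j|}\sum_{k\in I_j}\hat g^k(\hat g^k)^\top .
\]
By \eqref{diss}, \eqref{window} and \eqref{long}, we have $\rho^2-c_0\tau^4\le\tr\Sigma_j\le1$. In particular $\tr\Sigma_j^2\le1$. For active $j,j'$ with $|j-j'|\ge\ell$, inequality \eqref{orth} gives $\tr(\Sigma_j\Sigma_{j'})\le C_1\tau$, where $C_1$ depends only on $c_0$. We can choose $\ell\le C\log(2N/\lambda)$ such that
\[
\tau\le\tfrac12,\qquad \rho^2-c_0\tau^4\ge\tfrac12,\qquad C_1N\tau\le\tfrac18 .
\]
Let $\Sigma$ be the sum of the $\Sigma_j$ over $q$ active indices in one residue class modulo $\ell$. Then
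\[
q^2/4\le(\tr\Sigma)^2\le N\tr\Sigma^2\le Nq+q^2/8,
\]
so $q\le8N$. Consequently, $\#\{j:\lambda_j\ge\lambda\}\le\ell(8N+1)\le CN\log(2N/\lambda)$, and
\[
\sum_j\lambda_j=\int_0^1\#\{j:\lambda_j\ge\lambda\}\,d\lambda\le CN\log(2N).
\]
By \eqref{growth}, $\sup_j\Lambda_j\le(2N)^{CN}$. Now \eqref{summable} follows from \eqref{window}.

\emph{Step 4: convergence.}
By \eqref{diss} and \eqref{summable}, the errors are summable. Thus $v^k$ is bounded, and $\sum_kW_k<\infty$ by \eqref{sumW}. As $W_k$ is nonincreasing, $W_k=o(\frac1k)$, and in particular $g^k\to0$. The graph of $\B$ is closed, so any cluster point $v^\infty$ is a zero of $\B$. Lemma \ref{lem:fejer}, applied with $v^*=v^\infty$, gives $\|v^k-v^\infty\|\le\|v^l-v^\infty\|+\sum_{i>l}\|\eps^i\|$ for $k>l$. Hence $v^k\to v^\infty$.
\end{proof}

We can now answer the convergence question.

\begin{theorem}\label{thm:conv}
Let $\{v^k\}$ be an $\eta$-sequence in a space of dimension $N<\infty$. Then $v^k$ converges to a zero of $\B$, $\|r^k\|^2+\|g^k\|^2=o(\frac1k)$, and
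\begin{equation}\label{finite}
\sup_k\|e^k\|+\sum_{k\ge2}\|d^k\|+\Big(\sum_{k\ge2}\|r^k\|^2\Big)^{1/2}\le(2N)^{CN}D,
\end{equation}
where $C$ depends only on $\eta$. In particular, under uniform Condition-M, scheme \eqref{scheme} converges to a primal-dual solution of \eqref{model}.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:energy}, Proposition \ref{prop:sum} applies. Inequalities \eqref{Wdec} and \eqref{summable} bound $\sum_k\|d^k\|$, and hence $\sup_KL_K$. The other two terms in \eqref{finite} are then bounded by \eqref{fejer}, \eqref{Wsize} and \eqref{sumW}. The last assertion follows from Proposition \ref{prop:char}.
\end{proof}

The range of $\eta$ cannot be enlarged. For $\B=0$ on $\R$, the sequence $v^k=(-1)^k$ satisfies \eqref{crit} with $\eta=\frac12$.

\section{Convergence Rate of the Varying Scheme}\label{sec:rate}
Theorem \ref{thm:conv} recovers the ergodic rate $\frac1K\sum_{k\le K}\|r^k\|^2=O(\frac1K)$ of \cite{LXZ}, with a constant depending on the dimension. In this section we find the rate that holds uniformly over all dimensions. Here $\gamma$ is given by \eqref{gamma}, and all constants, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $\eta$ unless otherwise stated.

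\subsection{Dimension-free $O(k^{\gamma-1})$ Rate}
We combine the energy of Lemma \ref{lem:energy} with the distance to $v^*$, choosing the coefficients so that the same vector appears in the increments of both.

\begin{theorem}\label{thm:rate}
Every $\eta$-sequence in a real Hilbert space satisfies, for $k\ge2$,
\[
\|r^k\|^2+\|g^k\|^2\le CD^2k^{\gamma-1},\qquad \|e^k\|^2\le L_k^2\le CD^2k^\gamma .
\]
\end{theorem}
\begin{proof}
Define
\[
U_k:=Y_k+\frac{\|d^k\|^2}{1+\gamma},\qquad
X_k:=(1+\gamma)\|e^{k-1}\|^2+2\gamma\ip{e^{k-1}}{r^k},\qquad
\xi^k:=(1+\gamma)\eps^k+\gamma d^{k+1}.
\]
By \eqref{Wsize}, $W_k\le U_k\le3W_k$. From \eqref{Y} and $\|d^k\|^2\ge(1+\gamma)^2\|\eps^k\|^2/\gamma$ we get
\begin{equation}\label{Uinc}
U_{k+1}-U_k\le-\frac{\gamma}{1+\gamma}\|d^{k+1}\|^2-2\ip{\eps^k}{d^{k+1}}-\frac{1+\gamma}\gamma\|\eps^k\|^2
=-\frac{\|\xi^k\|^2}{\gamma(1+\gamma)} .
\end{equation}
Since $\ip{g^k}{e^k}\ge0$, we have $\|e^k\|^2-\|e^{k-1}\|^2\le2\ip{\eps^k}{e^k}-\|r^k\|^2$. We also have the identity $\ip{e^k}{r^{k+1}}-\ip{e^{k-1}}{r^k}=\ip{e^k}{d^{k+1}}+\|r^k\|^2$. These two relations yield
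\begin{equation}\label{Xinc}
X_{k+1}-X_k\le2\ip{\xi^k}{e^k}-(1-\gamma)\|r^k\|^2 .
\end{equation}

Now set
\[
E_k:=U_k+\frac{(1+\gamma)\|e^k\|^2}k,\qquad V_k:=U_k+\frac{X_k}k+\frac{W_k}{\sqrt k}.
\]
By Lemma \ref{lem:energy}, the norms of $r^k$, $r^{k+1}$, $d^k$ and $\eps^k$ are $O(\sqrt{E_k})$, while $\|e^k\|\le\sqrt{kE_k}$. Therefore both $X_k$ and $X_{k+1}$ equal $(1+\gamma)\|e^k\|^2+O(\sqrt k\,E_k)$, and
\begin{equation}\label{compare}
V_k=\big(1+O(k^{-1/2})\big)E_k,\qquad \|r^k\|^2\ge U_k-C\|d^k\|\sqrt{E_k}.
\end{equation}
Using \eqref{Wdec} and \eqref{Uinc}--\eqref{compare}, we obtain
\begin{align*}
V_{k+1}-V_k
&\le U_{k+1}-U_k+\frac{X_{k+1}-X_k}k-\frac{X_{k+1}}{k(k+1)}-\frac{W_k-W_{k+1}}{\sqrt k}\\
&\le\Big[\frac{2\ip{\xi^k}{e^k}}k-\frac{\|\xi^k\|^2}{\gamma(1+\gamma)}\Big]
-\frac{1-\gamma}kU_k-\frac{(1+\gamma)\|e^k\|^2}{k^2}\\
&\qquad+\Big[\frac Ck\|d^k\|\sqrt{E_k}-\frac{1-2\eta}{2\sqrt k}\|d^k\|^2\Big]+Ck^{-3/2}E_k .
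\end{align*}
Completing squares, the first bracket is at most $\gamma(1+\gamma)\|e^k\|^2/k^2$ and the second is at most $Ck^{-3/2}E_k$. Hence
\[
V_{k+1}-V_k\le-\frac{1-\gamma}kE_k+Ck^{-3/2}E_k .
\]
By \eqref{compare}, there is $k_0=k_0(\eta)$ such that for $k\ge k_0$,
\[
\tfrac12E_k\le V_k\le2E_k,\qquad V_{k+1}\le\Big(1-\frac{1-\gamma}k+Ck^{-3/2}\Big)V_k .
\]
For $2\le k\le k_0$, Lemmas \ref{lem:fejer} and \ref{lem:energy} give $E_k\le CD^2$. It follows that $W_k\le E_k\le CD^2k^{\gamma-1}$ for all $k\ge2$, which proves the first estimate.

Finally, \eqref{Wdec} and the Cauchy--Schwarz inequality give
\[
\sum_{2^j\le k<2^{j+1}}\|\eps^k\|\le C(2^jW_{2^j})^{1/2}\le CD\,2^{j\gamma/2},\qquad j\ge1.
\]
Summation over $j$ proves the bound on $L_k$.
\end{proof}

\subsection{Rate of the Partial Primal-dual Gap}
For a bounded set $B\subset\R^N$, the partial primal-dual gap used in \cite{LXZ} is
\[
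\mathcal G_B(v):=\sup_{v'\in B}G(v,v'),\qquad G(v,v'):=\Phi(v)-\Phi(v')+(v')^\top S_Av .
\]

\begin{theorem}\label{thm:gap}
Let $\{v^k\}$ be generated by \eqref{scheme} under uniform Condition-M with $(H,\eta)$. Put $\bar v_K:=\frac1K\sum_{k=2}^{K+1}v^k$ and $R:=\sup_{v'\in B}\|v'-v^*\|$. Then
\[
\mathcal G_B(\bar v_K)\le\frac{C(D^2+R^2)}K\,\min\big\{K^\gamma,(2N)^{CN}\big\}.
\]
\end{theorem}
\begin{proof}
Since $Hg^k+S_Av^k\in\partial\Phi(v^k)$ and $S_A$ is skew-symmetric, $G(v^k,v')\le\ip{g^k}{v^k-v'}$. Convexity of $G(\cdot,v')$ and \eqref{fejer} give
\[
K\,G(\bar v_K,v')\le\sum_{k=2}^{K+1}\big(\ip{g^k}{e^k}+\ip{g^k}{v^*-v'}\big)\le\tfrac12L_{K+1}^2+2RL_{K+1}.
\]
It remains to bound $L_{K+1}$ by Theorems \ref{thm:conv} and \ref{thm:rate}.
\end{proof}

\subsection{Sharpness of the Estimates}
We next show that the exponents in Theorem \ref{thm:rate} are exact and that Theorem \ref{thm:conv} must involve the dimension. In our examples, errors permitted by fast rotations are used to amplify slow ones.

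\begin{theorem}\label{thm:sharp}
For every $\eta\in(0,\frac12)$ there is $c>0$ with the following properties.
\begin{itemize}
\item[(i)] A bounded injective skew-adjoint operator on a Hilbert space has an $\eta$-sequence with $D>0$ such that, for all $k\ge2$,
\begin{equation}\label{lower}
\min\{\|r^k\|^2,\|g^k\|^2\}\ge cD^2k^{\gamma-1},\qquad\|e^k\|^2\ge cD^2k^\gamma .
\end{equation}
\item[(ii)] For each $K$, there are a problem \eqref{model}, with $f_i=0$, $b=0$ and $A$ diagonal and nonsingular, and a nonzero run of \eqref{scheme} under uniform Condition-M with $(I,\eta)$, for which \eqref{lower} holds when $2\le k\le K$.
\item[(iii)] For each sufficiently large even $N$, a problem and a run of this type in dimension $N$ satisfy $\sup_k\|e^k\|\ge\exp(cN)D$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\theta:=\gamma/(1+\gamma)$ and $\kappa:=1-2\theta>0$. For $\mu\in(0,1]$ and integers $t\ge1$, define
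\[
\omega:=\sqrt{\exp(\mu)-1},\qquad z:=\frac{\exp(\theta\mu)}{1+\mathrm i\omega},\qquad w^t(\mu):=t^\gamma z^t .
\]
Then $|z|^2=\exp(-\kappa\mu)$ and $z=1-\mathrm i\sqrt\mu+O(\mu)$. Given a finite measure $\nu$ on $(0,1]$, let $\mathcal H$ be $L^2(\nu;\mathbb C)$, regarded as a real space, and let $\B$ be multiplication by $\mathrm i\omega$. Its only zero is $v^*=0$. If $\nu$ has finite support, we may rescale the coordinates and identify $(x_j,y_j)$ with $x_j-\mathrm iy_j$. Then $\B$ becomes the operator $\F$ for $f_i=0$, $b=0$ and $A=\operatorname{diag}(\omega_j)$. By Proposition \ref{prop:char}, it suffices to construct $\eta$-sequences. A finite one can always be continued by exact proximal steps.

Put $\varrho:=\mu+1/t$. For $t\ge3$, the errors and second differences of $\{w^t\}$ are
\begin{align*}
\eps^t&=t^\gamma z^{t-1}\big(\exp(\theta\mu)-(1-1/t)^\gamma\big)
=t^\gamma z^{t-1}\big(\theta\mu+\gamma/t+O(\varrho^2)\big),\\
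d^t&=t^\gamma z^{t-2}\big((z-1)^2+2\gamma(z-1)/t+O(t^{-2})\big)
=t^\gamma z^{t-2}\big(-\mu+O(\varrho^{3/2})\big).
\end{align*}
With $\zeta:=\mu t$ and $\pi(\zeta):=(\gamma+\theta\zeta)^2-\eta^2\zeta^2$, it follows that
\begin{equation}\label{expand}
|\eps^t|^2-\eta^2|d^t|^2=t^{2\gamma-2}\exp(-\kappa\zeta)\Big(\pi(\zeta)+O\big(t^{-1/2}(1+\zeta)^{5/2}\big)\Big),
\end{equation}
uniformly in $\mu$. Since $\theta/\kappa=(\eta^2-\theta^2)/\kappa^2=\gamma/(1-\gamma)$, we have for $p>0$
\begin{equation}\label{mellin}
\Psi(p):=\int_0^\infty\pi(\zeta)\exp(-\kappa\zeta)\zeta^{p-1}\,d\zeta
=-\frac{\gamma\,\Gamma(p)}{(1-\gamma)\kappa^p}\,(p-\gamma)(1+p-\gamma).
\end{equation}
Thus $\Psi(\gamma)=0$, and $\Psi(p)<0$ for $p>\gamma$.

For Item (i), take $d\nu:=(\mu^{\gamma-1}+\mu^{\gamma-3/4})\,d\mu$. The part $\zeta>t$ of the integral in \eqref{mellin} is exponentially small, so integration of \eqref{expand} gives
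\[
\|\eps^t\|^2-\eta^2\|d^t\|^2=t^{\gamma-2}\Big(t^{-1/4}\Psi(\gamma+\tfrac14)+O(t^{-1/2})\Big).
\]
This is negative for large $t$. The same substitution, together with $\omega^2\asymp\mu$, gives
\[
\|w^t\|^2\asymp t^\gamma,\qquad\|\B w^t\|^2\asymp t^{\gamma-1},\qquad\|\eps^t\|^2=O(t^{\gamma-2}).
\]
Since $w^t-w^{t-1}=\eps^t-\B w^t$, the sequence $v^k:=w^{t_0+k}$ has the required properties for a sufficiently large $t_0=t_0(\eta)$.

For Item (ii), note that the assertions for $k\le K$ involve finitely many $\nu$-integrals of functions continuous on $[0,1]$. A sufficiently fine approximation of $\nu$ by a finitely supported measure on $(0,1]$ preserves the strict inequalities $\|\eps^t\|<\eta\|d^t\|$. It also changes $D$ and each norm in \eqref{lower} by a factor of at most two.

For Item (iii), let $p:=3\gamma/2$, $N=2J$ and $\tau>0$. Give the point $\mu_j:=\exp(-j\tau)$ the mass $\tau\mu_j^p$, for $0\le j<J$. Comparing a Riemann sum in $\log\zeta$ with its integral, we have
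\[
\Big|t^p\!\int\phi(\mu t)\,d\nu-\int_{t\exp(-J\tau)}^t\phi(\zeta)\zeta^{p-1}d\zeta\Big|
\le\tau\operatorname{Var}_{(0,\infty)}\big(\zeta^p\phi(\zeta)\big).
\]
Apply this with $\phi$ equal to $\exp(-\kappa\zeta)$ times each of $\pi(\zeta)$, $(1+\zeta)^{5/2}$ and $1$. As $\Psi(p)<0$, we can fix small $\tau,\zeta_0>0$ and a large $t_0$, all independent of $J$, such that
\[
\|\eps^t\|<\eta\|d^t\|\quad\text{and}\quad\|w^t\|^2\asymp t^{2\gamma-p}=t^{\gamma/2}
\qquad\text{for }t_0\le t\le\zeta_0\exp(J\tau).
\]
Set $v^k:=w^{t_0+k}$ in this range. For large $J$ we have $D\asymp1$, while the last of these iterates has norm at least a constant times $\exp(\gamma\tau J/4)$.
\end{proof}

For example, when $\eta=\frac25$, the worst value of $\|r^K\|^2/D^2$ over all problems and admissible matrices has order $K^{-3/4}$. Nevertheless, each individual run of \eqref{scheme} satisfies $\|r^K\|^2=o(\frac1K)$.

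\section{Specific Algorithms}\label{sec:alg}
In this section we derive two families of convergent algorithms from the preceding results.

\subsection{Two-step Proximity Algorithms with Changing Block Orders}
Fix $\beta>0$, $\sigma\ge0$ and symmetric positive definite matrices $P_j$, and let $P:=\operatorname{diag}(P_1,\dots,P_s)$. At iteration $k$, let $S_j^k$ be the set of indices $i\ne j$ for which $x_i^{k+1}$ is unavailable when block $j$ is updated. These blocks are replaced by $\tilde x_i^k:=2x_i^k-x_i^{k-1}$, so the objective for block $j$ is
\[
\phi_j^k(x_j):=f_j(x_j)+\frac\beta2\Big\|A_jx_j+\sum_{i\notin S_j^k\cup\{j\}}A_ix_i^{k+1}+\sum_{i\in S_j^k}A_i\tilde x_i^k-b+\frac{y^k}\beta\Big\|_2^2+\frac12\|x_j-x_j^k\|_{P_j}^2 .
\]
This covers sweeps in any order, parallel updates, and their mixtures. We consider the algorithm
\begin{equation}\label{alg}
\begin{cases}
\text{find }x_j^{k+1}\text{ and }w_j^k\in\partial\phi_j^k(x_j^{k+1})\text{ with }
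\|w_j^k\|_{P_j^{-1}}\le\sigma\|x_j^{k+1}-\tilde x_j^k\|_{P_j},\quad 1\le j\le s,\\[2pt]
y^{k+1}=y^k+\beta(Ax^{k+1}-b).
\end{cases}
\end{equation}
For $\sigma=0$ and $S_j^k=\{j+1,\dots,s\}$, the choices $P_j=\frac\beta{\alpha_j}I$ and $P_j=\frac\beta{\alpha_j}I-\beta A_j^\top A_j$ give the implicit and the explicit algorithm of \cite{LXZ}, respectively. Let $Q_k$ be the matrix whose $(j,i)$ block is $A_j^\top A_i$ if $i\in S_j^k$, and zero otherwise. Only finitely many such matrices exist.

\begin{theorem}\label{thm:order}
Let the sets $S_j^k$ vary arbitrarily, and suppose that, for some $0<\eta<\frac12$,
\[
\sigma+\beta\max_k\|P^{-1/2}Q_kP^{-1/2}\|_2\le\eta .
\]
Then every sequence generated by \eqref{alg} converges to a primal-dual solution of \eqref{model}. The estimates of Theorems \ref{thm:conv}, \ref{thm:rate} and \ref{thm:gap} hold with $H=\operatorname{diag}(P,\frac1\beta I)$.
\end{theorem}
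\begin{proof}
Let $d_x:=x^{k+1}-\tilde x^k$ be the primal part of $d^{k+1}$. Substituting the multiplier update into the inclusions for the $w_j^k$, we obtain
\[
(w^k+\beta Q_kd_x,\,0)-Hr^{k+1}\in\F(v^{k+1}).
\]
Hence $\|\eps^{k+1}\|=\|w^k+\beta Q_kd_x\|_{P^{-1}}\le\eta\|d_x\|_P\le\eta\|d^{k+1}\|$. Thus $\{v^k\}$ is an $\eta$-sequence, and Proposition \ref{prop:char} applies.
\end{proof}

Put $\chi:=\max_k\|Q_k\|_2$. For exact updates, the hypothesis holds if $2\chi\alpha_j<1$ for all $j$ in the implicit algorithm, and if $(\|A_j\|_2^2+2\chi)\alpha_j<1$ for all $j$ in the explicit one. In other words, \emph{if the step sizes satisfy the condition of \cite{LXZ} for each order separately, then one may switch among these orders at will.}

When $\sigma>0$, a fixed number of inner iterations suffices. This follows from the computation in \cite[Theorem 3.4]{LXY}, with the inner loop started at the prediction. Indeed, let the spectrum of $P_j+\beta A_j^\top A_j$ lie in $[\ell_1,\ell_2]$, with $\ell_1>0$, and put $\vartheta:=1-\ell_1/\ell_2$. The proximal gradient map for $\phi_j^k$ with step $1/\ell_2$ is a $\vartheta$-contraction. After $t$ steps from $z^0=\tilde x_j^k$, the subgradient $w=(\ell_2I-P_j-\beta A_j^\top A_j)(z^{t-1}-z^t)$ at $z^t$ satisfies
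\[
\|w\|_2\le\frac{2\ell_2\vartheta^t}{1-\vartheta^t}\,\|z^t-\tilde x_j^k\|_2 .
\]
So the test in \eqref{alg} is met for a value of $t$ independent of $k$.

\subsection{Inexact Iterations of Firmly Nonexpansive Operators}
Proposition \ref{prop:sum} also applies when accuracy is measured by the distance to the exact step. The next theorem says that it is enough to start from the linear prediction and to reduce that distance by a fixed factor greater than three. It covers, for instance, resolvents and Douglas--Rachford operators.

\begin{theorem}\label{thm:fne}
Let $T:\R^N\to\R^N$ be firmly nonexpansive with a fixed point, and let $0\le\delta<\frac13$. If
\[
\|u^{k+1}-Tu^k\|\le\delta\,\|2u^k-u^{k-1}-Tu^k\|,\qquad k\ge1,
\]
then $u^k$ converges to a fixed point of $T$, and $\|u^k-Tu^k\|^2=o(\frac1k)$. The statement is false for $\delta=\frac13$.
\end{theorem}
\begin{proof}
Write $T=(I+\B)^{-1}$ with $\B$ maximal monotone. Set $v^{k+1}:=Tu^k$ and $g^{k+1}:=u^k-Tu^k\in\B(v^{k+1})$. Then $\eps^{k+1}=u^k-Tu^{k-1}$. Let $h^k:=g^{k+1}-g^k-\eps^{k+1}$. The monotonicity inequality $\ip{g^{k+1}-g^k}{\eps^{k+1}-g^{k+1}}\ge0$ is equivalent to
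\[
\|g^{k+1}\|^2+\|h^k\|^2\le\|g^k\|^2+\|\eps^{k+1}\|^2 .
\]
Since $2u^k-u^{k-1}-Tu^k=h^k+2\eps^{k+1}$, the hypothesis gives
\[
\|\eps^{k+2}\|^2\le3\delta^2\big(\|h^k\|^2+2\|\eps^{k+1}\|^2\big).
\]
Therefore $W_k:=\|g^k\|^2+3\|\eps^{k+1}\|^2$ satisfies
\[
W_k-W_{k+1}\ge(1-9\delta^2)\big(\|h^k\|^2+2\|\eps^{k+1}\|^2\big).
\]
The sequence is thus dissipative. As $u^k=v^{k+1}+g^{k+1}$, both conclusions follow from Proposition \ref{prop:sum}. For $\delta=\frac13$, take $T=0$ on $\R$ and $u^k=(-1)^k$.
\end{proof}

\section{Conclusions}\label{sec:end}
We have shown that the matrices of the two-step fixed-point proximity scheme may change arbitrarily, provided that Condition-M holds uniformly with one metric. In finite dimensions the resulting errors are summable and the scheme keeps its $O(\frac1k)$ rates. Uniformly in the dimension, the squared residual has exact worst-case order $k^{\gamma-1}$, and in Hilbert space the iterates can be unbounded. These results justify changing block orders and constant relative tolerances without a correction step.

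Two quantitative questions are not settled here. The best constant in \eqref{finite} is only located between $\exp(cN)$ and $\exp(CN\log 2N)$. Also, the examples of Theorem \ref{thm:sharp} use general matrices $M_2^k$, and we do not know the exact dimension-free rate when the matrices arise from reordering alone.

\end{document}
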